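# Electric Mobility Offer Allocations: Optimal Cost with Battery Reserve ε and Õ(1/ε) Spare Vehicles per Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mobility offer allocation problem asks for a cheapest way to serve travel demands by pool vehicles, booked for fixed journey intervals, or by outside options. Its cost is NP-hard to approximate within any factor. We add explicit battery levels and determine, up to logarithmic factors, how much slack makes the problem tractable. We assume that vehicles start fully charged and may end in any state. Each trip or charging slot changes the depth of discharge by a nondecreasing 1-Lipschitz function, which covers concave charging curves.

For $n$ offers, we give a deterministic algorithm that runs in time polynomial in the input size and $1/\varepsilon$. Its allocation costs no more than the set partitioning relaxation, and hence no more than the optimum. It uses a battery reserve of $\varepsilon$ times the capacity and $O(\varepsilon^{-1}\log^6(n/\varepsilon))$ spare vehicles per class, and it meets charger capacities exactly. Conversely, $\Omega(1/\varepsilon)$ spare vehicles are needed to match the relaxation. Unless P = NP, every algorithm with this running time also needs them to match the optimum. For any fixed number $r$ of resources per vehicle, both bounds become $\varepsilon^{-r}$ up to logarithmic factors.

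## 1. Introduction

A company can serve the trips of its employees with a shared fleet and use taxis or public transport for the rest. Knopp, Biesinger and Prandtstetter [1] formalize this as the *mobility offer allocation problem*. Every *demand* comes with a list of *offers*, and one offer must be selected per demand so that no vehicle is booked twice at the same time. They prove that the cost is NP-hard to approximate within any factor. Yet, once interchangeable vehicles are grouped into classes, their integer program solves instances with hundreds of vehicles in seconds.

One aim of their concept is to make electric fleets economical. Their model does not track batteries, and they suggest combining it with the explicit battery states of Sassi and Oulamara [2]. This appears to destroy the advantage of classes, because two cars of the same type stop being interchangeable as soon as their charge differs. We show that a small battery reserve restores the advantage, even in the worst case.

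### 1.1 Two Kinds of Slack

We compare with the optimum for the nominal fleet and allow the algorithm two kinds of slack.

**Battery reserve:** A vehicle may discharge $1+\varepsilon$ times its nominal capacity. Consumption and charging speed are unchanged.

**Spare vehicles:** Every class receives $k$ additional vehicles.

Everything else is exact. All demands are served at their stated times, no charger is added, and the cost may not exceed the nominal optimum. The question is how large $k$ must be for a given $\varepsilon$.

### 1.2 Related Work

Sassi and Oulamara [2] give complexity results, an integer program and heuristics for assigning fixed tours to electric vehicles. Electric vehicle scheduling is commonly solved by column generation on a set partitioning or covering relaxation [3, 4, 5]. De Vos et al. [5] include partial charging and limited chargers, and report a gap below 3.5% on an instance with 816 trips. Varma et al. [6] derive fleet sizes for a stochastic spatial model. We are not aware of a published worst-case additive guarantee for scheduling fixed trips with recharging.

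With one class, one offer per demand and no recharging, minimizing the fleet is bin packing with an interval conflict graph. Epstein and Levin [7] give a $7/3$-approximation for it, without a reserve; see also [8]. With alternative dates and no batteries, the problem contains discrete machine minimization. Chuzhoy and Naor [9] show that this has no $o(\log\log n)$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$. Under that assumption, $k$ cannot depend on $\varepsilon$ alone.

Polylogarithmic additive guarantees for plain bin packing go back to Karmarkar and Karp [10]. From Rothvoss [11] and Hoberg and Rothvoss [12] we borrow the idea of alternating discrepancy rounding with gluing small objects into larger ones. Our choice of the side at which an object is glued follows the random-mate technique of Miller and Reif [13]. The rounding lemma combines standard arguments [14, 15, 16]. The lower bound lets opposite inequalities force an equation, as in Woeginger's reduction for vector packing [17].

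### 1.3 Contributions and Structure of this Paper

The main result is Theorem 2. For a fixed number $r$ of resources with nondecreasing 1-Lipschitz updates,
$$k=O\big(\varepsilon^{-r}\log^{3r+3}(n/\varepsilon)\big)$$
spare vehicles per class suffice to match the cost of the relaxation. Apart from the logarithm, this bound does not depend on the fleet size, the number of classes or the number of recharges. Theorem 1 shows that the factor $\varepsilon^{-r}$ is best possible.

The obstacle is that a vehicle may perform very many small trips. On a battery grid with about $1/\varepsilon$ levels, the errors add up along its route. On a grid fine enough to prevent this, there are too many levels to afford a spare vehicle at each. We therefore build routes in $O(\log n)$ rounds of pairwise gluing. The new ingredient is a decomposition of a random shift of the battery level under which glued pieces fit exactly. The reserve is then spent once per round, however many joints a route has.

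Section 2 defines the problem and proves the lower bound. Section 3 introduces chains and plans, on which the algorithm of Section 4 operates. Section 5 removes the reserve for short round trips with linear charging, and Section 6 concludes.

## 2. Problem Description and Complexity

This section defines the problem, explains what it can model, and shows that order $\varepsilon^{-r}$ spare vehicles are necessary. The integer $r\ge1$ is fixed, and hidden constants depend only on $r$. Inequalities and rounding of vectors are coordinatewise. We write $\mathbf 1$ for the all-ones vector and $[\cdot]$ for the indicator of a condition.

### 2.1 Formal Problem Description

An instance has a set $D$ of demands and a set $W$ of vehicle classes. Class $w$ initially holds $m_w$ vehicles. The demands have disjoint nonempty offer sets $O_d$, with $n\ge2$ offers in total. Offer $o$ has a rational cost $c_o$. The offers in a subset $O^*$ need no vehicle. Every other offer has

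- a journey interval $[a_o,b_o)$ with $a_o<b_o$,
- a departure class $w_o$ and a return class $w'_o$, and
- an update function $F_o:\mathbb R^r_{\ge0}\to\mathbb R^r_{\ge0}$.

The *level* of a vehicle lists the consumed fraction of each resource, and $F_o$ maps the level before the offer to the level after it. Each $F_o$ acts on each coordinate separately by a nondecreasing 1-Lipschitz function. Thus
$$z\le z'+\theta\ \text{ and }\ \theta\ge0\quad\Longrightarrow\quad F_o(z)\le F_o(z')+\theta. \tag{1}$$
We assume that $F_o$ can be evaluated at rational points in polynomial time, as is the case for piecewise linear functions.

A *route* $P=(o_1,\dots,o_l)$ is a nonempty sequence of vehicle offers with $w'_{o_i}=w_{o_{i+1}}$ and $b_{o_i}\le a_{o_{i+1}}$. It departs from class $w_P=w_{o_1}$, and its cost $c_P$ is the sum of its offer costs. Its levels are $z_0=0$ and $z_i=F_{o_i}(z_{i-1})$. Its *peak* is the largest coordinate of any $z_i$.

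An *allocation* selects one offer per demand and partitions the selected vehicle offers into routes. It is an *$(\varepsilon,k)$-allocation* if all peaks are at most $1+\varepsilon$ and at most $m_w+k$ routes depart from each class $w$. The feasible solutions are the $(0,0)$-allocations, and OPT is their minimum cost.

The *set partitioning relaxation* has a variable $\lambda_P\ge0$ for every route of peak at most 1 and a variable $\lambda_o\ge 0$ for every $o\in O^*$:
$$
\begin{aligned}
\min\quad&\sum_P c_P\lambda_P+\sum_{o\in O^*}c_o\lambda_o\\
\text{s.t.}\quad&\sum_P|P\cap O_d|\,\lambda_P+\sum_{o\in O_d\cap O^*}\lambda_o=1&&\forall d\in D,\\
&\sum_{P:\,w_P=w}\lambda_P\le m_w&&\forall w\in W.
\end{aligned}
$$
Its value is denoted by LP, with $\mathrm{LP}=\infty$ if it is infeasible. Clearly $\mathrm{LP}\le\mathrm{OPT}$.

### 2.2 Discussion

If every $F_o$ is the identity and $w'_o=w_o$, we obtain the problem with vehicle classes from [1]. A trip with consumption $e$ has $F_o(z)=z+e$. The interval, cost and consumption of a trip may depend on the class, and a demand may list alternative dates.

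Charging is expressed by demands. Each charger and time slot forms a demand. One of its offers is free and needs no vehicle, which means that the slot stays unused. The others describe charging a vehicle of some class at some power and price. Since only one offer is selected, no charger is overbooked. If an emptier battery charges at least as fast as a fuller one, charging for a fixed time satisfies (1). This includes all concave charging curves.

Further coordinates can record, for example, the mileage since the last inspection, which a maintenance offer resets to zero. One-way trips and relocations are covered by letting a class be a pair of a vehicle type and a station.

The model has three limitations. Costs do not depend on levels. Vehicles may end the horizon in any class and at any admissible level. Spare vehicles are counted per class, so the guarantee is informative only for large classes.

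### 2.3 Complexity

The lower bound needs neither recharging nor a choice between offers.

**Theorem 1.** *There is a constant $\gamma=\gamma(r)>0$ for which the following holds, even with one class, one offer per demand, zero costs and updates $F_o(z)=z+e_o$ with $e_o\ge0$.*

*(a) For every sufficiently small $\varepsilon$, some instance with $O(\varepsilon^{-r})$ offers and $\mathrm{LP}<\infty$ has no $(\varepsilon,\gamma\varepsilon^{-r})$-allocation.*

*(b) Unless P = NP, no algorithm polynomial in the input size and $1/\varepsilon$ finds an $(\varepsilon,\gamma\varepsilon^{-r})$-allocation for every feasible instance and every $\varepsilon$.*

*Proof.* Take a three-dimensional matching instance with disjoint sets $X_0,X_1,X_2$ of size $q$ and with $\tau$ triples, in which every element lies in some triple. Number the triples $1,\dots,\tau$ and the elements $1,\dots,3q$. Note that $q\le\tau$.

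Let $K$ be an integer with $K^r\ge3\tau$, let $\delta=1/(9K)$, and let $\varepsilon\le1/(10K)$. Write $v(i)\in\{0,\dots,K-1\}^r$ for the base-$K$ digits of $i-1$. *Colors* are the numbers $0,1,2$, and the color $h+1$ is taken modulo 3.

There are $3\tau$ vehicles and three layers of $3\tau$ trips each. A trip consumes $\frac13\mathbf 1+\delta\pi$, with $\pi$ as follows.

| Layer | Trip | Interval | $\pi$ |
|---|---|---|---|
| first | triple $i$, color $\kappa$ | $[0,i)$ | $-3v(i)+\kappa\mathbf 1$ |
| middle | triple $i$, element $j$ of $i$ | $[i,\tau+j)$ | $3v(i)-3v(j)$ |
| last | element $j$, color $\kappa$ | $[\tau+j,4\tau+1)$ | $3v(j)-\kappa\mathbf 1$ |

Every triple has one first trip of each color. An element $j\in X_h$ lying in $\deg(j)$ triples has one last trip of color $h+1$ and $\deg(j)-1$ last trips of color $h$. All consumptions are positive because $\|\pi\|_\infty<3K$.

The trips of the three layers contain the times $0$, $\tau$ and $4\tau$, respectively. So a route has at most one trip per layer. Call it *full* if it has three.

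Consider a full route $(i,\kappa),(i',j'),(j,\kappa')$ of peak at most $1+\varepsilon$. The intervals give $i\le i'$ and $j'\le j$. Put $\omega=v(i')-v(i)+v(j)-v(j')$. The route consumes $\mathbf 1+\delta\,(3\omega+(\kappa-\kappa')\mathbf 1)$. Since $\varepsilon<\delta$, integrality gives $3\omega+(\kappa-\kappa')\mathbf 1\le0$, and hence $\omega\le0$. Weighting the coordinates by powers of $K$ yields $(i'-i)+(j-j')\le0$. Therefore
$$i=i',\qquad j=j',\qquad\kappa\le\kappa'.$$
Call the route *exact* if also $\kappa=\kappa'$. Conversely, any three trips satisfying these three equations form a route of peak 1.

*From matchings to allocations.* Let $f$ be a fractional perfect matching. For every triple $i$ and its element $j\in X_h$, give weight $f_i$ to the exact route through $(i,j)$ of color $h+1$. Spread weight $1-f_i$ evenly over those of color $h$. This covers every trip once, with total weight $3\tau$, so $\mathrm{LP}<\infty$. If $f$ is integral, we can instead assign the last trips of color $h$ bijectively, which gives a feasible allocation.

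*From allocations to matchings.* In an $(\varepsilon,k)$-allocation, each layer is missed by at most $k$ routes. Hence at least $3\tau-2k$ routes are full. The first and the last layer have the same color sum $3\tau$, so the sum of $\kappa'-\kappa$ over the full routes is at most $4k$. It follows that at least $3\tau-6k$ routes are exact.

Call a triple *good* if its three middle trips lie on exact routes. At most $6k$ triples are not good. The three routes of a good triple have distinct colors, and the route through its element of $X_h$ has color $h$ or $h+1$. Thus either the color is $h$ for all three values of $h$, or it is $h+1$ for all three. Good triples of the second kind are disjoint, because an element of $X_h$ has only one last trip of color $h+1$.

Of the $q$ last trips of color 1 at elements of $X_0$, at least $q-6k$ lie on exact routes. These routes belong to distinct triples, of which at most $6k$ are not good. So there is a matching of size at least $q-12k$.

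For (a), let $K=\lfloor1/(10\varepsilon)\rfloor$ and take $\lfloor K^r/12\rfloor$ disjoint copies of the triple system $\{000,011,101,110\}$. Then $f\equiv\frac12$ is a fractional perfect matching. Any two triples of one copy intersect, so every matching has size at most $q/2$. Hence $k\ge q/24=\Omega(\varepsilon^{-r})$.

For (b), we use a theorem of Petrank [18]. There is a constant $\eta>0$ such that, when every element lies in a bounded number of triples, it is NP-hard to distinguish instances with a perfect matching from instances whose matchings all have size at most $(1-\eta)q$. Choose $K=\lceil(3\tau)^{1/r}\rceil$ and $\varepsilon=1/(10K)$. Then $\varepsilon^{-r}=O(q)$, so $12\gamma\varepsilon^{-r}<\eta q$ for small $\gamma$. An algorithm as in (b) would distinguish the two cases. ∎

## 3. Chains and Plans

The algorithm works with pieces of routes that carry integer upper bounds on their levels. For $0<\varepsilon\le1$, put
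$$p=2^{-r-1},\qquad R=\Big\lceil\frac{\ln n}{p}\Big\rceil,\qquad U=\Big\lceil\frac{(2R+1)n}{\varepsilon}\Big\rceil,\qquad H=U+(2R+1)n .$$
There will be $R$ rounds, and levels are measured in units of $1/U$. Note that $H\le(1+\varepsilon)U$.

### 3.1 Chains

A *chain* $C$ is a route $(o_1,\dots,o_l)$ with *labels* $z_0,\dots,z_l\in\mathbb Z^r_{\ge0}$ such that
$$U\,F_{o_i}(z_{i-1}/U)\le z_i\qquad(i=1,\dots,l).$$
Its *height* is the largest coordinate of a label. It departs from class $w_C$ at time $a_C$ with label $z_C=z_0$, and it returns to class $w'_C$ at time $b_C$ with label $z'_C=z_l$.

**Lemma 1.** *Let $C$ and $C'$ be chains.*

1. *Adding the same $\theta\in\mathbb Z^r_{\ge0}$ to all labels of $C$ gives a chain $C+\theta$.*
2. *If $w'_C=w_{C'}$, $b_C\le a_{C'}$ and $z'_C=z_{C'}$, then their concatenation is a chain.*
3. *The peak of the route of $C$ is at most the height of $C$ divided by $U$.*

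*Proof.* The first claim follows from (1), and the second from the definition. For the third, induction and the monotonicity of the updates show that the level after $i$ offers is at most $z_i/U$. ∎

### 3.2 Plans

A *plan* partitions $D$ into *blocks* and gives each block a finitely supported probability distribution over ways to serve it. A block can be served by a chain that consists of exactly one offer for each of its demands. A block $\{d\}$ can also be served by an offer in $O_d\cap O^*$.

The cost of a plan is its expected total cost. Its height is the largest height of a chain in its support. Writing $x_C$ for the probability of chain $C$, we define the *net outflow*
$$N(w,z,t)=\sum_C x_C\Big([w_C=w,\ z_C=z,\ a_C\le t]-[w'_C=w,\ z'_C=z,\ b_C\le t]\Big).$$
For any function $f(w,z,t)$ of this kind, let
$$S_w(f)=\sum_z\max_{t\in\mathbb R}f(w,z,t).$$
Each maximum is nonnegative, because $f$ vanishes for early $t$. We track two quantities for each class:
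$$\sigma(w)=S_w(N),\qquad \nu(w)=\sum_{C:\,w_C=w}x_C .$$

The *stock* $\sigma(w)$ is the fractional number of vehicles that class $w$ must hold initially if a returning vehicle can be reused only at exactly its label. The *count* $\nu(w)$ is the expected number of chains departing from $w$. The algorithm drives the count down to the stock while the stock grows only slightly.

### 3.3 Cells and an Example

A *cell* is a set $n\,i+\{0,\dots,n-1\}^r$ with $i\in\mathbb Z^r_{\ge0}$. For a label $z$, let $Q(z)$ be the cell with $i=\lceil z/n\rceil$. With $\Theta=\{0,\dots,2n-1\}^r$ we have
$$Q(z)\subseteq z+\Theta. \tag{2}$$

For example, let $r=1$ and $n=4$. Suppose that a chain with labels $(1,6)$ returns to some class before a chain with labels $(7,9)$ departs from it. The labels 6 and 7 differ, but $Q(6)=Q(7)=\{8,\dots,11\}$. For each $y$ in this cell, the two chains can be shifted and joined into a chain with labels $(y-5,\,y,\,y+2)$. If $y$ is uniform in the cell, the shift of each piece has a distribution that depends on that piece alone. We can therefore control these distributions before deciding which pieces to join.

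## 4. Solution Approach

We compute an initial plan by linear programming and then apply $R$ rounds of rounding and gluing.

### 4.1 Linear Programming Model

**Lemma 2.** *If $\mathrm{LP}<\infty$, one can compute, in time polynomial in the input size and $1/\varepsilon$, a plan of cost at most $\mathrm{LP}$ and height at most $U+n$ with $\sigma(w)\le m_w$ for all $w$.*

*Proof.* Let $G_o(z)=\lceil U F_o(z/U)\rceil$. Make every demand a block. Introduce a nonnegative variable for each offer in $O^*$ and for each one-offer chain with labels $(z,G_o(z))$ and height at most $U+n$. Minimize the cost, requiring that the variables of each block sum to 1 and that
$$N(w,z,t)\le m_w\,[z=0] \tag{3}$$
for all classes $w$, labels $z\in\{0,\dots,U+n\}^r$ and interval endpoints $t$. This linear program has polynomial size, and (3) implies $\sigma(w)\le m_w$.

It remains to find a solution of cost LP. Take a route $P$ of peak at most 1 with levels $z_i$, and label it by $\hat z_0=0$ and $\hat z_i=G_{o_i}(\hat z_{i-1})$. By (1) and induction, $\hat z_i\le Uz_i+i\mathbf 1\le(U+n)\mathbf 1$.

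Cut the labeled route into one-offer chains. Every departure except the first is preceded by a return with the same class and label. So these chains together contribute at most $[w=w_P,\ z=0]$ to $N(w,z,t)$. Summing with the weights $\lambda_P$ of an optimal solution of the relaxation, and keeping the values $\lambda_o$, gives the required solution. ∎

### 4.2 Rounding

Let $q=r+1$, and let $I$ be a finite index set. A *box* in $I\times\{1,\dots,L\}^q$ is the product of one index and $q$ integer intervals. Put $\ell=\lceil\log_2L\rceil+1$. The following lemma is standard in substance [14, 15, 16].

**Lemma 3.** *Let variables $v$ with costs $c_v$ be partitioned into groups, and let $\xi\ge0$ be a rational vector that sums to 1 on each group. For each $v$, let $f_v$ be a rational linear combination of box indicators whose coefficients have absolute sum at most $\Gamma$. In time polynomial in the input size, $|I|$ and $L$, one can find a 0/1 vector $\zeta$ with exactly one 1 per group such that $c^\top\zeta\le c^\top\xi$ and*
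$$\Big\|\sum_v(\zeta_v-\xi_v)f_v\Big\|_\infty\le2^{q+1}\,\Gamma\,\ell^{2q}.$$

*Proof.* By inclusion–exclusion at the corners of the boxes, $f_v(\iota,y)=\sum_{y'\le y}g_v(\iota,y')$ for a function $g_v$ with $\|g_v\|_1\le2^q\Gamma$.

Call a box dyadic if its sides have the form $\{j2^h+1,\dots,(j+1)2^h\}$. Each point lies in at most $\ell^q$ dyadic boxes. Each set $\{\iota\}\times\{y':y'\le y\}$ is a disjoint union of at most $\ell^q$ dyadic boxes. Let $M$ be the matrix with one row per dyadic box, whose entry in column $v$ is the sum of $g_v$ over that box. Each column has absolute sum at most $T=2^q\Gamma\ell^q$. It suffices to achieve $\|M(\zeta-\xi)\|_\infty\le2T$.

Start with the linear program that minimizes $c^\top\zeta$ subject to $\zeta\ge0$, the group equations and $M\zeta=M\xi$. Repeat the following step. Compute an optimal vertex and permanently fix its integral coordinates. Let $\Phi$ be the set of its fractional coordinates. Drop each row of $M$ whose entries on $\Phi$ have absolute sum at most $2T$.

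Suppose that $\Phi\ne\emptyset$ and no row is dropped. By the bound on the columns, fewer than $|\Phi|/2$ rows remain. A group that meets $\Phi$ contains at least two of its elements, so at most $|\Phi|/2$ groups meet $\Phi$. There are then fewer than $|\Phi|$ equations on the fractional coordinates, which is impossible at a vertex.

The process therefore ends with an integral vector after polynomially many steps. The cost never increases, because each vertex remains feasible for the next program. After a row is dropped, its value changes by at most $2T$ in total. ∎

### 4.3 Gluing

For a chain $C$, we define three distributions of a shift $\theta\in\Theta$. Let $u$ be uniform on $\Theta$. Let $u^{\rm s}_C$ be uniform on $Q(z_C)-z_C$, and let $u^{\rm e}_C$ be uniform on $Q(z'_C)-z'_C$. Both sets lie in $\Theta$ by (2). Since $p\,n^{-r}=\frac12(2n)^{-r}$, the function
$$u^{\rm f}_C=\frac{u-p\,u^{\rm s}_C-p\,u^{\rm e}_C}{1-2p} \tag{4}$$
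is nonnegative, and hence is a probability distribution.

The random chains $C+\theta$ with $\theta$ drawn from $u^{\rm s}_C$, $u^{\rm e}_C$ and $u^{\rm f}_C$ are the *start-aligned*, *end-aligned* and *free variants* of $C$. A start-aligned variant departs with a label that is uniform in a cell. An end-aligned variant returns with such a label.

**Algorithm 1.** *This algorithm turns a plan into a new plan.*

1. Replace each chain $C$ of probability $x_C$ by its start-aligned, end-aligned and free variants, with weights $px_C$, $px_C$ and $(1-2p)x_C$. Offers in $O^*$ keep their weights. Call the weight vector $\xi$.
2. Use Lemma 3, as specified in the proof below, to select one variant or offer in each block. Call the selection $\zeta$.
3. For each class $w$ and cell $Q$, list the returns of the selected end-aligned variants to $(w,Q)$ and the departures of the selected start-aligned variants from $(w,Q)$. Scan them in order of time, with returns first in case of ties. Match each departure to a previously scanned unmatched return if there is one.
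4. If the return of a variant of $C$ is matched in $Q$ to the departure of a variant of $C'$, merge their blocks. Serve the merged block by drawing $y$ uniformly from $Q$ and concatenating $C+(y-z'_C)$ with $C'+(y-z_{C'})$. Serve every other block by its selected variant or offer.

A selected variant has only one type, so it belongs to at most one matched pair. The shifts in Step 4 lie in $\Theta$. By Lemma 1, the result is a plan. Moreover, each of its blocks is served either by one fixed offer in $O^*$ or by chains that all have the same route.

**Lemma 4.** *There is a number $E=O\big(\varepsilon^{-r}\log^{3r+2}(n/\varepsilon)\big)$, depending only on $n$, $\varepsilon$ and $r$, with the following property. On a plan of height at most $H-2n$, Algorithm 1 does not increase the cost and increases the height by at most $2n$. For every class $w$, the new stock and count satisfy*
$$\sigma'(w)\le\sigma(w)+E,\qquad \nu'(w)\le(1-p)\,\nu(w)+p\,\sigma(w)+E .$$

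*Proof.* All shifts lie in $\Theta$. This proves the claim on the height and shows that all new labels lie in $\Lambda=\{0,\dots,H\}^r$.

For any weights $\chi$ on the variants, split their weighted expected net outflow at $(w,y,t)$ into two parts. The part $A_\chi(w,y,t)$ counts the departures of start-aligned variants and the returns of end-aligned variants. The part $B_\chi(w,y,t)$ counts all other departures and returns. Let $\mu_\chi(w)$ be the weight of the variants that depart from $w$ and are not start-aligned. All three quantities are linear in $\chi$.

*Before rounding.* Define
$$\alpha(y,z)=p\,n^{-r}[y\in Q(z)],\qquad \beta(y,z)=(2n)^{-r}[y\in z+\Theta]-\alpha(y,z).$$
Both are nonnegative, by (2) and the choice of $p$. Their sums over $y$ are $p$ and $1-p$.

By (4), the three variants of a chain together shift it uniformly over $\Theta$. Hence a departure or return at label $z$ is moved to label $y$ with total weight $\alpha(y,z)+\beta(y,z)$. For departures and returns alike, the share counted in $A$ is $\alpha(y,z)$. Therefore
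$$A_\xi(w,y,t)=\sum_z\alpha(y,z)N(w,z,t),\qquad B_\xi(w,y,t)=\sum_z\beta(y,z)N(w,z,t).$$
Since $\alpha$ and $\beta$ are nonnegative, we obtain
$$S_w(A_\xi)\le p\,\sigma(w),\qquad S_w(B_\xi)\le(1-p)\,\sigma(w).$$
Also $\mu_\xi(w)=(1-p)\nu(w)$.

*Rounding.* Replace times by their ranks among the at most $2n$ interval endpoints. Then the pairs $(y,t)$ fit into a grid of dimension $r+1$ and side $L=H+1$. Use three indices per class, one for each of $n^rA$, $n^rB$ and $\mu$, with $\mu$ regarded as a constant function on the grid. Let $f_v$ be the contribution of variant $v$ to these functions, and let $f_v=0$ for offers in $O^*$.

Each end of an aligned variant contributes one box with coefficient $\pm1$. By (4), each end of a free variant contributes three boxes whose coefficients have absolute sum $4p/(1-2p)\le2$. The count $\mu$ contributes at most one further box, with coefficient 1. So Lemma 3 applies with $\Gamma=5$ and the blocks as groups. The cost does not increase, and the error is at most
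$$\Delta=5\cdot2^{r+2}\ell^{2r+2}=O\big(\log^{2r+2}(n/\varepsilon)\big).$$

Thus $A$ and $B$ change by at most $\Delta n^{-r}$ at each point. Put $J=|\Lambda|/n^r$, so that $1\le J=O\big((\varepsilon^{-1}\log n)^r\big)$. Summing over $\Lambda$ gives
$$
\begin{aligned}
S_w(A_\zeta)&\le p\,\sigma(w)+\Delta J,\\
S_w(B_\zeta)&\le(1-p)\,\sigma(w)+\Delta J,\\
\mu_\zeta(w)&\le(1-p)\,\nu(w)+\Delta .
\end{aligned} \tag{5}
$$

*Matching.* Let $g(w,Q)$ be the number of departures from $(w,Q)$ left unmatched in Step 3. Suppose that it is positive, and let $t$ be the time of the last such departure. When this departure is scanned, all returns up to time $t$ have been matched to departures scanned earlier. So the listed departures up to time $t$ outnumber the listed returns by at least $g(w,Q)$. This difference equals $n^rA_\zeta(w,y,t)$ for each of the $n^r$ labels $y\in Q$. Hence
$$\sum_Q g(w,Q)\le S_w(A_\zeta). \tag{6}$$

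*The new plan.* In Step 4, the shifts of $C$ and $C'$ have exactly the distributions $u^{\rm e}_C$ and $u^{\rm s}_{C'}$. The departure of the first piece and the return of the second therefore keep their distributions. The only effect of gluing on the net outflow is to remove the matched returns and departures, all of which are counted in $A_\zeta$.

The positive terms of $A_\zeta$ that remain are the unmatched departures. For $y\in Q$, the new net outflow thus satisfies
$$N'(w,y,t)\le B_\zeta(w,y,t)+n^{-r}g(w,Q).$$
By (5) and (6),
$$\sigma'(w)\le S_w(B_\zeta)+\sum_Qg(w,Q)\le\sigma(w)+2\Delta J .$$

Every new chain begins with a selected variant that either is not start-aligned or is start-aligned and unmatched. Hence
$$\nu'(w)=\mu_\zeta(w)+\sum_Qg(w,Q)\le(1-p)\,\nu(w)+p\,\sigma(w)+2\Delta J .$$
Gluing does not change the cost. The lemma follows with $E=2\Delta J$. ∎

### 4.4 The Overall Guarantee

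**Theorem 2.** *Fix $r\ge1$. There is a deterministic algorithm, polynomial in the input size and $1/\varepsilon$, with the following guarantee. Given a rational $\varepsilon\in(0,1]$ and an instance as in Section 2.1 with $\mathrm{LP}<\infty$, it returns an $(\varepsilon,k)$-allocation of cost at most $\mathrm{LP}\le\mathrm{OPT}$, where*
$$k=O\big(\varepsilon^{-r}\log^{3r+3}(n/\varepsilon)\big).$$

*Proof.* Compute the plan of Lemma 2 and apply Algorithm 1 to it $R$ times. After $i$ rounds the height is at most $U+(2i+1)n$, so Lemma 4 applies in every round. Initially $\sigma(w)\le m_w$ and $\nu(w)\le n$. By induction, after $i$ rounds,
$$\sigma(w)\le m_w+iE,\qquad \nu(w)\le m_w+iE+(1-p)^i\,n .$$

After the last round, each block determines one route or one offer in $O^*$. Together they form an allocation of cost at most LP. Since $(1-p)^Rn\le1$, at most $m_w+RE+1$ routes depart from class $w$, which gives the stated $k$. By Lemma 1, all peaks are at most $H/U\le1+\varepsilon$.

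After each round there are at most $n$ blocks, each with at most $(2n)^r$ chains in its support and with probabilities of $O(\log n)$ bits. So every round takes polynomial time. ∎

For a single battery and one class of $m\le n$ vehicles, the choice $\varepsilon=1/\lceil\sqrt m\,\rceil$ enlarges both the battery and the fleet by a factor of at most $1+O(m^{-1/2}\log^6n)$.

The proof does not use that the numbers $m_w$ are integers. They may therefore be variables in Lemma 2, with nonnegative purchase prices. The algorithm then also chooses the fleet mix. Its total cost exceeds the nominal optimum by at most the price of $k$ vehicles per class.

## 5. Short Trips without a Reserve

Corporate trips often return to their station and use a small part of the battery. With linear charging, a slightly larger fleet can then replace the reserve.

**Corollary 1.** *Let $r=1$ and let $0<\rho\le1/12$ be rational. Suppose that $\mathrm{LP}<\infty$ and that every vehicle offer has $w'_o=w_o$ and $F_o(z)=\max\{0,z+e_o\}$ with $|e_o|\le\rho$. In time polynomial in the input size and $1/\rho$, one can find an allocation of cost at most $\mathrm{LP}$ in which all peaks are at most 1 and class $w$ uses at most*
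$$(1+6\rho)\,m_w+O\big(\rho^{-1}\log^6(n/\rho)\big)$$
*vehicles.*

*Proof.* Let $h=\lfloor1/(3\rho)\rfloor$. Then $1/h\ge3\rho$ and $1/(h-1)\le6\rho$. Take a route $P$ of peak at most 1 with levels $z_i$. Its increments $d_i=z_i-z_{i-1}$ satisfy $d_i\ge e_{o_i}$ and $|d_i|\le\rho$.

Make $h$ copies of $P$ and delete each offer from exactly one copy, as follows. Let $s_j$ be the sum of the increments deleted so far from copy $j$. Delete $o_i$ from a copy with smallest $s_j$ if $d_i\ge0$, and from a copy with largest $s_j$ otherwise. The numbers $s_j$ always differ by at most $\rho$, and after $i$ steps they sum to $z_i$. Hence
$$0\le z_i-s_j+\rho\le(1-1/h)\,z_i+2\rho\le1-\rho .$$
The quantity $z_i-s_j+\rho$ is unchanged at an offer deleted from copy $j$, and it changes by $d_i\ge e_{o_i}$ at a retained offer. Being nonnegative, it bounds the level of copy $j$ from above. Since offers return to their own class, every nonempty copy is a route, and its peak is at most $1-\rho$.

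In an optimal solution of the relaxation, replace each route $P$ by its nonempty copies, each with weight $\lambda_P/(h-1)$. Every offer keeps its total weight, and the fleet grows by a factor of at most $h/(h-1)\le1+6\rho$. So the instance with values $e_o/(1-\rho)$ and fleet sizes $\lceil(1+6\rho)m_w\rceil$ has a relaxation of value at most LP. Apply Theorem 2 to it with $\varepsilon=\rho$. In the original units, all peaks are at most $(1+\rho)(1-\rho)\le1$. ∎

## 6. Conclusion and Outlook

For fixed journey intervals and $r$ resources with nondecreasing 1-Lipschitz updates, we have determined the trade-off between reserve and spare vehicles up to logarithmic factors. Order $\varepsilon^{-r}$ spare vehicles per class are necessary to reach the cost of the set partitioning relaxation, and a polylogarithmic multiple of this number suffices. Large vehicle classes thus retain their algorithmic advantage when batteries are modeled explicitly.

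The logarithmic factors are too large to give useful numbers for present corporate fleets, and we have not tried to minimize them. By [9], some dependence on $n$ is unavoidable in general under a standard complexity assumption. We do not know whether it can be removed when all offers of a demand share one interval. The method also does not cover self-driving fleets in which every trip has its own end points, because each location would be a class of its own.
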